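\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\ii{\mathrm{i}}
\def\trans{^{\rm T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identifiability and Bayesian Inference for a Stationary Directed Acyclic Graph under Hidden Dynamic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian time series has no hidden common causes, differences between its error spectra can orient the edges of a contemporaneous directed acyclic graph (DAG). We determine how much hidden confounding this principle can withstand. Let $p$ series follow an arbitrary DAG of unknown ordering, and let $r$ hidden factors act on all of them through unknown filters. The DAG and its weights are generically identifiable if and only if $r<p-\sqrt p$, even with lagged causal effects. This is the same threshold as in dynamic factor analysis without any DAG. Without lagged effects, we also find the exact amount of spectral information needed. The spectral density at $m\ge2$ frequencies generically has one representation if $m\{(p-r)^2-p\}>p(p-1)/2$, finitely many at equality, and a continuum otherwise. In particular, two frequencies suffice exactly when $r\le p/2-1$. No sparsity, faithfulness or knowledge of the variances is required. A parallel result covers groups that share a DAG but have unrelated confounders. For $p\ge5r+1$ we give a polynomial-time reconstruction under explicit rank conditions. Finally, for fixed $p$, an immersion posterior selects the number of factors and the DAG consistently and satisfies a Bernstein--von Mises theorem at the rate $T^{-1/2}$.
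\end{abstract}

\section{Introduction}

Many time series are recorded so coarsely that causes and effects appear within the same period. Their causal structure is then described by a contemporaneous directed acyclic graph (DAG). A Gaussian marginal distribution does not reveal the directions of the edges, but serial dependence can. \citet{roy} study a structural equation model (SEM) whose errors are independent stationary processes. They show that the DAG is identifiable when the error spectra are linearly independent, and they infer it through an immersion posterior. The underlying principle comes from second-order source separation \citep{sobi}, and is also used for causal discovery by \citet{kumbasar}.

Independence of the errors excludes hidden common causes. In the application of \citet{roy}, to earnings across industries and age groups, the business cycle is an obvious such cause. Moreover, it may reach different industries with different delays, whereas their model forces every autocovariance matrix to be symmetric. The standard description of such influences is the dynamic factor model \citep{geweke,sargent}. A DAG and a set of factors are competing explanations of the same dependence, and one needs to know whether the data can separate them.

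Existing treatments of confounding rely on other kinds of information. Conditional independence methods assume faithfulness and return an equivalence class \citep{gerhardus}. Factors that affect every series can be removed if the DAG is sparse \citep{frot}. Non-Gaussian errors give identification results for static models \citep{hoyer} and for autoregressions with hidden components \citep{geiger}. Changes of variance between regimes can be used when the loadings of the confounders stay fixed \citep{rigobon,backshift}. See \citet{xu} and \citet{zou} for recent work on confounding with multiple domains and with heteroscedasticity.

The results closest to ours concern factor analysis with no DAG. \citet{ledermann} counted the constraints on a covariance matrix that is diagonal plus rank $r$, and \citet{bekker} proved that the decomposition is generically unique whenever the count is positive. For spectral density matrices the corresponding bound is $r<p-\sqrt p$ \citep{scherrer}. A DAG changes the problem substantially. Without sparsity, it can produce \emph{any} real positive definite matrix in place of the diagonal one, under each of the $p!$ orderings.

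This article shows that the DAG can nevertheless be recovered up to the same bound. The reason is that its weights are common to all frequencies, while the loadings of factors acting with delay are not. The contributions are the following.
\begin{enumerate}
\item We obtain the exact trade-off between the number of factors and the number of frequencies needed for generic global identifiability (Theorem~\ref{thm:main}). It holds for every weighted DAG.
\item We show that $r<p-\sqrt p$ is necessary and sufficient when the whole spectrum is available, also with lagged effects and against cyclic alternatives (Theorem~\ref{thm:process}).
\item We reconstruct the DAG by linear algebra when $p\ge5r+1$. One lag in the loadings is enough (Theorem~\ref{thm:algo}).
\item We construct an immersion posterior with consistent graph selection, a parametric rate and asymptotically correct credible intervals (Theorem~\ref{thm:post}).
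\end{enumerate}

Section~\ref{sec:model} introduces the model and Section~\ref{sec:ident} states the identifiability results. The posterior is constructed in Section~\ref{sec:prior} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:disc} lists the limitations. Proofs are in the Appendix.

\section{Incorporating hidden factors in the DAG model}
\label{sec:model}

Consider the centered stationary Gaussian series
\begin{equation}\label{eq:model}
Y_t-WY_t=\sum_{\ell\in\mathbb Z}\Lambda_\ell H_{t-\ell}+D^{1/2}Z_t .
\end{equation}
The real $p\times p$ matrix $W$ is acyclic, with an edge $k\to j$ when $w_{jk}\ne0$. The components of $D^{1/2}Z_t$ are independent, with positive continuous spectral densities $f_1,\dots,f_p$, into which we absorb the unknown variances. The hidden process $H_t$ is $r$-dimensional standard white noise independent of $Z$, where $1\le r<p$. Serially dependent factors are included, since their dynamics can be absorbed in the filter. The transfer function $\Lambda(\omega)=\sum_\ell\Lambda_\ell e^{-\ii\ell\omega}$ is any continuous function on $[0,\pi]$ that is real at the endpoints. The case $\Lambda=0$ is the model of \citet{roy}.

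Write $B=I-W$, $A=B^{-1}$, $F=\mathrm{Diag}(f_1,\dots,f_p)$ and $L=\Lambda\Lambda^*$. With $\Gamma(\ell)=\mathrm E\,Y_{t+\ell}Y_t\trans$, the spectral density $S(\omega)=\sum_\ell\Gamma(\ell)e^{-\ii\ell\omega}$ equals $A\{F(\omega)+L(\omega)\}A\trans$. At distinct frequencies $\omega_1,\dots,\omega_m\in(0,\pi)$ we write this as
\begin{equation}\label{eq:rep}
S_a=A(F_a+L_a)A\trans,\qquad a=1,\dots,m.
\end{equation}
A \emph{representation} of $(S_1,\dots,S_m)$ is any solution $(W',F'_a,L'_a:a\le m)$ of \eqref{eq:rep} in which $W'$ is acyclic under some ordering, each $F'_a$ is positive diagonal, and each $L'_a$ is positive semidefinite of rank at most $r$.

Let $\cL$ be the manifold of positive semidefinite $p\times p$ matrices of rank exactly $r$. A property is \emph{generic} if it holds outside a closed semialgebraic set of lower dimension. Such a set is nowhere dense and has measure zero. Since $\Lambda\mapsto\Lambda\Lambda^*$ is a submersion from the full-rank matrices onto $\cL$, a property of generic $L_a$ also holds for generic $\Lambda(\omega_a)$.

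\subsection{Extension to grouped time series}

The matrix-variate model of \citet{roy} has several groups with a common DAG. Suppose that each of $m$ groups has its own error variances and its own confounding term of rank $r$, with no relation between the loadings in different groups. The marginal covariance matrices then satisfy \eqref{eq:rep} with real $L_a$. We treat both situations together, writing $\K=\C$ for frequencies and $\K=\R$ for groups. Define
\[
c=(p-r)^2-p\quad(\K=\C),\qquad c=\tfrac12(p-r)(p-r+1)-p\quad(\K=\R).
\]

\subsection{Extension to lagged effects}
\label{sec:lag}

Terms $\sum_{\ell=1}^qW_\ell Y_{t-\ell}$ may be added to the right side of \eqref{eq:model}. The matrices $W_\ell$ may be dense and may create feedback. We assume that $B(z)=I-W-\sum_{\ell=1}^qW_\ell z^\ell$ is invertible for $|z|\le1$, so that
\[
S(\omega)=B(e^{-\ii\omega})^{-1}\{F(\omega)+L(\omega)\}\{B(e^{-\ii\omega})^{-1}\}^*.
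\]
The own lags of a series cannot be distinguished from the autocorrelation of its error. The causal parameters are therefore $W$ and the ratios $-B_{jk}(z)/B_{jj}(z)$, which give the direct response of series $j$ to series $k$ at all lags.

\section{Identifiability}
\label{sec:ident}

The main result needs only the following condition on the errors.

\medskip\noindent\underline{Condition on the error spectra:}
\begin{description}
\item[(A1)] The ratio $(F_1)_{jj}/(F_2)_{jj}$ takes different values at the two ends of every edge.
\end{description}

\begin{theorem}\label{thm:main}
Let $W$ be any acyclic matrix. If $\K=\C$, let $m\ge2$. If $\K=\R$, let $m\ge4$, and $m\ge6$ in the case $p=2r+2$.
\begin{itemize}
\item[{\rm(i)}] If $mc>\binom p2$, then for all $F_1,\dots,F_m$ satisfying {\rm(A1)} and generic $(L_1,\dots,L_m)\in\cL^m$, the representation \eqref{eq:rep} is unique.
\item[{\rm(ii)}] If $mc=\binom p2$, then in the same circumstances there are finitely many representations.
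\item[{\rm(iii)}] If $mc<\binom p2$, then for generic $(F_a,L_a:a\le m)$ a continuum of matrices $W'$ occur in representations.
\end{itemize}
\end{theorem}

Part (i) is global. It excludes all other orderings, all other weights and all models with fewer factors. For $\K=\C$ and $m=2$, part (i) applies when $r\le p/2-1$, and part (iii) applies otherwise. For the $p=48$ series analyzed by \citet{roy}, two frequencies allow $23$ hidden factors, ten frequencies allow $35$, and the limit is $41$. A real polynomial of degree $2m-1$ can take arbitrary complex values at $e^{-\ii\omega_1},\dots,e^{-\ii\omega_m}$, so part (i) holds for almost every filter $(\Lambda_0,\dots,\Lambda_{2m-1})$.

The threshold agrees with a count of parameters, but that count does not prove uniqueness. A competitor whose factor-free part differs from the true one by a matrix of low rank can face far fewer than $c$ constraints per frequency. The proof shows that such competitors also have few free parameters, and that the balance is favorable at every rank.

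We next consider the whole process, with lagged effects of order $q\ge0$. Call the model \emph{identified} if every model of Section~\ref{sec:lag} with order at most $q$, at most $r$ factors and the same law has the same causal parameters. Here the competing matrix $W'$ needs only a zero diagonal and may be cyclic. Let $\mathcal E$ be the space of continuously differentiable pairs $(F(\cdot),\Lambda(\cdot))$, with the $C^1$ topology.

\begin{theorem}\label{thm:process}
Fix any $B(z)$ with $W$ acyclic.
\begin{itemize}
\item[{\rm(i)}] If $r<p-\sqrt p$, the model is identified for all $(F,\Lambda)$ in a dense open subset of $\mathcal E$.
\item[{\rm(ii)}] If $r\ge p-\sqrt p$, there is a nonempty open subset of $\mathcal E$ on which every acyclic $W'$ sufficiently close to $W$ occurs in a model with the same law.
\end{itemize}
\end{theorem}

Some condition on the loadings is unavoidable. Suppose that node $j$ has no parents, and that a real vector $\lambda\notin\R e_j$ lies in the range of every $L_a$, as when a factor acts without delay. Put $x=(e_j+\tau\lambda)/(1+\tau\lambda_j)$ for small $\tau\ne0$. Subtract from $(F_a)_{jj}e_je_j\trans+L_a$ the largest multiple of $xx\trans$ that keeps it positive semidefinite. The remainder has rank at most $r$, which gives a second representation with $W'=W+(x-e_j)e_j\trans$.

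For smaller $r$, genericity can be replaced by explicit rank conditions. A set of nodes is \emph{ancestral} if it contains the parents of its members.

\medskip\noindent\underline{Condition on the loadings:}
\begin{description}
\item[(A2)] For $a=1,2$, any $r$ rows of $\Lambda(\omega_a)$ are linearly independent. For each ancestral set $\cA$ with $|\cA|>p-r$ and each $j\in\cA$, let $X_a$ consist of the rows in $\cA$ of
\[
F_a^{-1}\,[\,Be_j,\ \re\Lambda(\omega_a),\ \im\Lambda(\omega_a)\,].
\]
Then $[X_1,X_2]$ has rank $4r+2$ if $j$ has a child in $\cA$, and rank $4r+1$ otherwise.
\end{description}

Algorithm~\ref{algo1} uses two familiar ideas. Instantaneous mixing of independent sources contributes nothing to the imaginary part of the spectral density \citep{nolte}. A DAG can be recovered by removing sinks (childless nodes) detected in the precision matrix \citep{ghoshal}.

\begin{algorithm}[ht]
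\caption{Reconstruction from two frequencies}\label{algo1}
Step 1: Set $\cA=\{1,\dots,p\}$ and $r=\frac12\rank(\im S_1)$.

Step 2: For $a=1,2$, let $\Omega_a$ be the inverse of the $\cA\times\cA$ block of $S_a$. Let $R_a$ be the range of $\im\Omega_a$, and let $E_{a,j}=R_a+\R\,(\re\Omega_a)e_j$. Find $j\in\cA$ with $E_{1,j}\cap E_{2,j}\ne\{0\}$. The vector $b$ in this intersection with $b_j=1$, padded with zeros, is row $j$ of $B$. Obtain $(F_a)_{jj}$ from $(\re\Omega_a)e_j-b/(F_a)_{jj}\in R_a$. Remove $j$ from $\cA$.

Step 3: After $r$ executions of Step 2, let $U$ be the set of removed nodes. Let $A_{\cdot U}$ equal $B_{UU}^{-1}$ in the rows $U$ and zero elsewhere. Put $C_a=S_a(B_{U\cdot})\trans-A_{\cdot U}(F_a)_{UU}$, and replace $S_a$ by $S_a-C_a(B_{U\cdot}C_a)^{-1}C_a^*$.

Step 4: Repeat Step 2 until $\cA$ is empty.
\end{algorithm}

\begin{theorem}\label{thm:algo}
Under {\rm(A1)} and {\rm(A2)}, the pair $(S_1,S_2)$ has a unique representation, and Algorithm~\ref{algo1} computes it in $O(p^5)$ arithmetic operations.

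Suppose that $p\ge5r+1$, that the ratios in {\rm(A1)} are pairwise distinct, and that the hidden input is $\Lambda_0\xi_t+\Lambda_1\xi_{t-1}$, where the $r$-dimensional process $\xi$ has a nonsingular spectral density at $\omega_1$ and $\omega_2$. Then {\rm(A2)} holds for every $W$ and generic $(\Lambda_0,\Lambda_1)$.
\end{theorem}

\section{Likelihood, prior distribution and posterior sampling}
\label{sec:prior}

We return to \eqref{eq:model} and observe $Y_1,\dots,Y_T$. Following \citet{lin}, \citet{chakraborty} and \citet{roy}, we sample from an unrestricted posterior and map each draw into the model. Here the unrestricted parameter is the spectral density itself, which makes the posterior conjugate.

\subsection{Likelihood}

Take disjoint bands $[\omega_a,\omega_a+\delta]\subset(0,\pi)$, $a\le m$. Put $J=\lfloor T^{1/3}\rfloor$ and $N=\lfloor T\delta/(2\pi J)\rfloor$. Divide the first $JN$ Fourier frequencies of each band into $J$ consecutive bins of size $N$. Let $\tilde Y(\omega)=T^{-1/2}\sum_tY_te^{-\ii t\omega}$, and let $\hat S_{a,v}$ be the average of $\tilde Y\tilde Y^*$ over bin $v$ of band $a$. The Whittle likelihood of a spectral density with constant value $S_{a,v}$ on each bin is proportional to
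\[
\prod_{a,v}(\det S_{a,v})^{-N}\exp\{-N\tr(S_{a,v}^{-1}\hat S_{a,v})\}.
\]

\subsection{Prior distribution}

The matrices $S_{a,v}^{-1}$ receive independent complex Wishart priors with identity scale and a fixed integer number $\nu\ge p$ of degrees of freedom. Their posteriors are independent complex Wishart, with scale $(I+N\hat S_{a,v})^{-1}$ and $\nu+N$ degrees of freedom.

\subsection{Posterior sampling}

Write $\theta=(W,F_a,L_a:a\le m)$, and let $\Phi(\theta)$ be the $m$-tuple on the right side of \eqref{eq:rep}. All norms are Frobenius norms. For a fixed constant $C_0$, let $\Theta_r$ be the compact set of parameters with $W$ acyclic, $\rank L_a\le r$, and $\|W\|,\|F_a\|,\|F_a^{-1}\|,\|L_a\|\le C_0$. Algorithm~\ref{algo2} defines the immersion map, with ties broken measurably. Let $\hat W$ be its output when the draws $S_{a,v}$ are replaced by $\hat S_{a,v}$.

\begin{algorithm}[ht]
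\caption{One draw from the immersion posterior}\label{algo2}
Step 1: Draw $s_v=(S_{1,v},\dots,S_{m,v})$, $v\le J$, from the unrestricted posterior.

Step 2: Let $r^*$ be the least $r\ge0$ with $J^{-1}\sum_v\mathrm{dist}(s_v,\Phi(\Theta_r))\le T^{-1/4}$, or $p$ if there is none.

Step 3: For each $v$, minimize $\|s_v-\Phi(\theta)\|$ over $\Theta_{r^*}$, and average the resulting $J$ matrices $W$. Let $G^*$ be the graph of the entries exceeding $T^{-1/4}$ in absolute value, or the empty graph if that graph is cyclic.

Step 4: Repeat the minimizations with $W$ supported on $G^*$, and let $W^*$ be the average.
\end{algorithm}

\section{Posterior contraction}
\label{sec:conv}

Let $p$ and the true model be fixed, with weights $W_0$, graph $G_0$ and $r_0$ factors. Let $\theta_0(u)$ be the true parameter at the frequencies $\omega_1+u,\dots,\omega_m+u$.

\medskip\noindent\underline{Conditions on the true distribution:}
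\begin{description}
\item[(A3)] $\sum_\ell|\ell|\,\|\Gamma(\ell)\|<\infty$.
\item[(A4)] Each $L(\omega_a)$ has rank $r_0$, and $\theta_0(0)$ is the only representation of $\Phi(\theta_0(0))$. For each topological ordering of $G_0$, the differential of $\Phi$ at $\theta_0(0)$ is injective when $W$ is restricted to that ordering and $L_a$ to $\cL$.
\end{description}
\underline{Condition on the immersion map:}
\begin{description}
\item[(P1)] The norm bounds defining $\Theta_{r_0}$ hold strictly at $\theta_0(0)$.
\end{description}

\begin{theorem}\label{thm:post}
If $m\ge2$ and $m\{(p-r_0)^2-p\}>\binom p2$, then {\rm(A4)} holds for every $W_0$ and generic $(F_a,L_a:a\le m)$. Under {\rm(A3)}, {\rm(A4)} and {\rm(P1)}, for every sufficiently small $\delta>0$, the following hold as $T\to\infty$.
\begin{itemize}
\item[{\rm(i)}] $\Pi(r^*=r_0,\ G^*=G_0\mid Y)\to1$ in probability.
\item[{\rm(ii)}] On the edges of $G_0$, $\sqrt T(\hat W-W_0)$ converges in law to $\mathrm N(0,V)$ for a positive definite $V$. The posterior law of $\sqrt T(W^*-\hat W)$ converges weakly to the same limit, in probability.
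\end{itemize}
Consequently, the posterior contracts at the rate $T^{-1/2}$, and equal-tailed credible intervals for the weights of the true edges have asymptotically their nominal coverage.
\end{theorem}

Each bin is estimated only at the rate $T^{-1/3}$. Averaging restores the parametric rate, as in the two-step posteriors of \citet{bhaumik}. For comparison, when the variances are unknown, \citet{roy} state consistency without a rate, in a model with no confounding but possibly growing $p$.

\section{Discussion}
\label{sec:disc}

A contemporaneous Gaussian DAG can be identified in the presence of almost as many hidden factors as there are series. What matters is that the factors act with heterogeneous delays, or that their loadings change between groups.

The results have limits. The factors are exogenous, and uniqueness is among models with no more factors than the true one, as is usual in factor analysis. The alternatives in Theorem~\ref{thm:process}(ii) may use two-sided filters. Theorem~\ref{thm:main} does not decide uniqueness at equality, nor does it cover two or three groups. Algorithm~\ref{algo1} is analyzed for exact input, and the minimizations in Algorithm~\ref{algo2} are nonconvex. Theorem~\ref{thm:post} is pointwise and keeps $p$ fixed. Its extension to growing dimension would require quantitative forms of (A2) or (A4).

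\section*{Appendix}

We use standard facts about semialgebraic sets \citep[Sections 2.8, 2.9 and 9.3]{bcr}. Such a set is a finite union of smooth manifolds. Taking its closure or a semialgebraic image does not increase its dimension. If all fibers of a semialgebraic surjection have dimension at most (at least) $e$, the dimension of the domain is at most (at least) $e$ plus that of the image. All dimensions of semialgebraic sets are real.

Put $n=p-r$, and let $\beta=1$ for $\K=\R$ and $\beta=2$ for $\K=\C$. The Hermitian $t\times t$ matrices over $\K$ have dimension $h(t)=t+\beta t(t-1)/2$. Thus
\[
h(s+t)=h(s)+h(t)+\beta st,\qquad \dim\cL=h(r)+\beta rn,\qquad c=h(n)-p.
\]
If $G(u)$ is a smooth curve of Hermitian matrices of constant rank, and the columns of $K(u)$ form a smooth basis of its kernel, then differentiating $GK=0$ gives
\begin{equation}\label{eq:tangent}
K^*\dot GK=0.
\end{equation}

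\begin{lem}[Identifiability without factors]\label{lem:nofactor}
Let $\Sigma_a=AF_aA\trans$, $a=1,2$, and assume {\rm(A1)}. Then $\Sigma_1^{-1}e_j$ and $\Sigma_2^{-1}e_j$ are parallel if and only if $j$ is a sink, in which case $\Sigma_a^{-1}e_j=B\trans e_j/(F_a)_{jj}$. Every representation of $(\Sigma_1,\Sigma_2)$ with $L'_1=L'_2=0$ has $W'=W$.
\end{lem}

\begin{proof}
We have $\Sigma_a^{-1}e_j=B\trans F_a^{-1}Be_j$, and the support of $Be_j$ consists of $j$ and its children. This proves the first assertion. Its ``if'' part does not use (A1). Hence a sink of $W'$ is a sink of $W$ and has the same row in both matrices. Delete it and proceed by induction.
\end{proof}

The next two lemmas bound the freedom in a competitor's error spectra and count the constraints that a competitor places on the true loadings.

\begin{lem}\label{lem:diag}
Let $G$ be Hermitian and $M$ invertible. The set of real diagonal $E$ with $\rank(G-MEM^*)=k$ has dimension at most $k$.
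\end{lem}

\begin{proof}
By \eqref{eq:tangent}, a tangent vector to any manifold in this set satisfies $\sum_j\dot E_{jj}x_jx_j^*=0$, where $x_j=K^*Me_j$. These vectors span $\K^{p-k}$. A basis among them gives $p-k$ linearly independent matrices $x_jx_j^*$. So the solutions $\dot E$ form a space of dimension at most $k$.
\end{proof}

Define
\[
\gamma(k,t)=\beta(n-t)(k-t)+h(t),\qquad \gamma(k)=\min\{\gamma(k,t):t\in\mathbb Z,\ 0\le t\le\min(n,k/2)\}.
\]

\begin{lem}\label{lem:codim}
Let $\Delta$ be Hermitian of rank $k$. The set of $L\in\cL$ for which $L+\Delta$ is positive semidefinite of rank at most $r$ has codimension at least $\gamma(k)$ in $\cL$. It is empty if $k>2r$.
\end{lem}

\begin{proof}
The last assertion is subadditivity of rank. Put $L'=L+\Delta$ and $K_0=\ker L\cap\ker L'$, and write $\dim_\K K_0=n-t$. Let $K$ and $K'$ be the orthogonal complements of $K_0$ in $\ker L$ and $\ker L'$. Their dimensions are $t$ and some $t'\ge t$.

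For nonzero $x\in K$ we have $x^*\Delta x=x^*L'x>0$. For nonzero $x\in K'$ we have $x^*\Delta x=-x^*Lx<0$. Hence $K\cap K'=\{0\}$, and $\Delta$ has at least $t$ eigenvalues of each sign. In particular, $2t\le k$.

Fix $t$ and $t'$. Since $K_0\subset\ker\Delta$, the subspace $K_0$ ranges over a Grassmannian of dimension $\beta(n-t)(r+t-k)$. Now fix $K_0$ as well. Then $L$ and $L'$ are Hermitian forms on $K_0^\perp$, which has dimension $r+t$. Apply \eqref{eq:tangent} to both, noting that $\dot L'=\dot L$. A tangent vector $\dot L$ must vanish on $K\times K$ and on $K'\times K'$. As $K\cap K'=\{0\}$, these are disjoint diagonal blocks in a suitable basis. The fiber therefore has dimension at most $h(r+t)-2h(t)$. The codimension is at least
\[
h(r)+\beta rn-\beta(n-t)(r+t-k)-h(r+t)+2h(t)=\gamma(k,t).\qedhere
\]
\end{proof}

Let $d(k)=pk-k(k+1)/2$. This is nondecreasing on $\{0,\dots,p\}$, with maximum $\binom p2$. The real symmetric $p\times p$ matrices of rank $k$ have dimension $d(k)+k$.

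\begin{lem}[Balance at every rank]\label{lem:count}
Let $m$ be as in Theorem~\ref{thm:main}, and suppose that $mc\ge\binom p2$. Then
\[
m\{\gamma(k)-k\}\ge d(k),\qquad 1\le k\le\min(p,2r),
\]
and the inequality is strict if $mc>\binom p2$.
\end{lem}

\begin{proof}
If $k\ge2n$, then for integers $0\le t\le n$,
\[
\gamma(k,t)-h(n)=\beta(n-t)(k-2t)-h(n-t)\ge2\beta(n-t)^2-h(n-t)\ge0 .
\]
So $m\{\gamma(k)-k\}\ge mc$, and the claim follows from $d(k)\le\binom p2$.

Let $k\le2n-1$. For real $t\le k/2$ we have $\partial_t\gamma(k,t)=\beta(3t-n-k-\frac12)+1\le1-\beta\le0$. Hence
\[
\gamma(k)-k\ge g(k):=\gamma(k,k/2)-k=k\{\beta(4n-2-k)-4\}/8 .
\]
The function $\rho(k)=\{mg(k)-d(k)\}/k$ is affine, with slope $\frac12-m\beta/8\le0$. It is therefore enough to check its sign at $k=2n$ or at $k=2r$.

If $r\ge n$, then $g(2n)=h(n)-2n\ge c$. If $r=n-1$, then $g(2r)=c$. In both cases the claim follows from $d\le\binom p2$. If $r\le n-2$, then $n\ge3$ and
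\[
\rho(2r)=m\{\beta(2n-1-r)-2\}/4-n+\tfrac12 .
\]
For $\beta=2$ this is at least $mn/2-n+\frac12>0$. For $\beta=1$ and $r\le n-3$ it is at least $mn/4-n+\frac12>0$. For $\beta=1$ and $r=n-2$ we have $p=2r+2$ and $m\ge6$, so it is at least $n/2-1>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parts (i) and (ii).} Fix $W$ and $F_1,\dots,F_m$. For a candidate $(W',F'_1,\dots,F'_m)$ put
\[
A'=(I-W')^{-1},\qquad M=BA',\qquad \Delta_a=F_a-MF'_aM\trans .
\]
The candidate extends to a representation exactly when every $L_a+\Delta_a$ is positive semidefinite of rank at most $r$, and then $ML'_aM\trans=L_a+\Delta_a$. If all $\Delta_a$ vanish, Lemma~\ref{lem:nofactor} gives $W'=W$, and the representation is the true one.

Fix ranks $k_a=\rank\Delta_a\le\min(p,2r)$, not all zero, and let $k_b$ be the smallest. We bound the dimension of the set of candidates with these ranks. The real symmetric matrix $\Delta_b$ ranges over a set of dimension $d(k_b)+k_b$. It determines
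\[
A'F'_b(A')\trans=A(F_b-\Delta_b)A\trans .
\]
By uniqueness of the Cholesky factorization under each ordering, this leaves at most $p!$ choices of $(W',F'_b)$. Given $W'$, Lemma~\ref{lem:diag} leaves at most $k_a$ dimensions for each remaining $F'_a$. The candidates thus form a set of dimension at most $d(k_b)+\sum_ak_a$.

For each candidate, Lemma~\ref{lem:codim} confines $(L_1,\dots,L_m)$ to a set of codimension at least $\sum_a\gamma(k_a)$. Let $\mathcal I$ be the semialgebraic set of pairs formed by a candidate and a compatible $(L_1,\dots,L_m)$. By Lemma~\ref{lem:count} and $\gamma(0)=d(0)=0$,
\[
\dim\mathcal I-\dim\cL^m\le d(k_b)-\sum_a\{\gamma(k_a)-k_a\}\le d(k_b)-\frac1m\sum_ad(k_a)\le0 .
\]
If $mc>\binom p2$, the second inequality is strict, because some $k_a\ge1$. The projection of $\mathcal I$ to $\cL^m$ then has lower dimension. Taking the closure of the union over the finitely many rank patterns proves (i). If $mc=\binom p2$, the points of $\cL^m$ with an infinite fiber in $\mathcal I$ form a set of lower dimension. This proves (ii).

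\emph{Part (iii).} Let the columns of $K$ be a basis of $\ker L$. By \eqref{eq:tangent} and a comparison of dimensions, the tangent space of $\cL$ at $L$ is $\{\dot L:K^*\dot LK=0\}$. Rank-one matrices span the Hermitian $n\times n$ matrices, and generic $L$ correspond to generic $K$. Hence, for generic $L$, the map $E\mapsto K^*EK$ on real diagonal matrices has rank $\min(p,h(n))$.

If $c<0$, this map is onto, so $(F,L)\mapsto F+L$ is a submersion. For every $W'$ near $W$, each matrix $(I-W')S_a(I-W')\trans$ then has the form $F'_a+L'_a$.

Let $c\ge0$, so that the map is injective. Order the nodes so that $W$ is strictly lower triangular. Restrict $\Phi$ to strictly lower triangular weights and $L_a\in\cL$. It is an analytic semialgebraic map on a connected manifold. The rank of its differential does not depend on $W$, since congruence by unit lower triangular matrices acts transitively on the possible $A$. The rank is therefore maximal, and locally constant, for generic $(F_a,L_a:a\le m)$.

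The dimension of the domain exceeds that of the target by $\binom p2-mc>0$. So the fiber through such a point is locally a manifold of positive dimension. A tangent vector to it with $\dot W=0$ satisfies $\dot F_a+\dot L_a=0$. Then $K_a^*\dot F_aK_a=0$, so $\dot F_a=\dot L_a=0$. Thus $W$ varies along the fiber.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
\emph{Part (i).} Here $c>0$. Lemma~\ref{lem:count}, applied with a large $m$, gives $\gamma(k)>k$ for $1\le k\le\min(p,2r)$. The competing polynomials $B'(z)$ form a semialgebraic family of dimension at most $e=(q+1)p^2$. Fix $m=e+2pq+1$ frequencies, and put $M(z)=B(z)B'(z)^{-1}$ and $M_a=M(e^{-\ii\omega_a})$. Equality of the spectral densities requires $L_a+\Delta_a$ to be positive semidefinite of rank at most $r$, where $\Delta_a=F_a-M_aF'_aM_a^*$.

Call an invertible matrix monomial if it has one nonzero entry in each row. Fix $B'$ and suppose that $M_a$ is not monomial. We claim that the compatible pairs $(F_a,L_a)$ have positive codimension. For those with $\Delta_a\ne0$, this follows from Lemmas~\ref{lem:diag} and~\ref{lem:codim} and $\gamma(k)>k$. For those with $\Delta_a=0$, the matrix $M_a^{-1}F_a(M_a^{-1})^*$ must be diagonal. This is a nontrivial linear condition on $F_a$, because some column of $M_a^{-1}$ has two nonzero entries.

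Having $e+1$ such frequencies thus imposes codimension at least $e+1$, while $B'$ has at most $e$ parameters. So for generic $(F_a,\Lambda(\omega_a):a\le m)$, every competitor has $M_a$ monomial at $2pq+1$ frequencies or more. The entries of $B(z)\,\mathrm{adj}\,B'(z)$ have degree at most $pq$. The product of any two entries in the same row therefore vanishes identically, and $M(z)$ is monomial with a fixed pattern.

At $z=0$ we have $I-W'=M(0)^{-1}(I-W)$. Since $W$ is acyclic, the identity is the only row permutation of $I-W$ with no zero on the diagonal, a fact also used in Lemma~3 of \citet{roy}. Hence $M(z)$ is diagonal and $M(0)=I$. This gives $W'=W$ and $B'_{jk}/B'_{jj}=B_{jk}/B_{jj}$. Finally, evaluation at $m$ interior frequencies is a continuous open map on $\mathcal E$, so the preimage of a generic set is dense and open.

\emph{Part (ii).} Here $n^2\le p$. Let $K(\omega)$ be the $p\times n$ matrix whose first $n^2$ rows are
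\[
e_j\trans\ \ (j\le n),\qquad (e_j+e_k)\trans\ \text{ and }\ (e_j+\ii\sin\omega\,e_k)\trans\ \ (j<k\le n),
\]
and whose other rows are zero. Write $K=\binom{I_n}{K_2}$, and put $\Lambda=\binom{-K_2^*}{I_r}$, so that $\Lambda^*K=0$. Take $F=I$.

For real $M$ near $I$ and small real diagonal $E$ supported on the first $n^2$ coordinates, put
\[
P=L+F-M(F+E)M\trans,\qquad \Psi=P_{11}-P_{12}P_{22}^{-1}P_{21},
\]
where the blocks have sizes $n$ and $r$. The block $P_{22}$ is positive definite. If $\Psi=0$, then $P=\tilde\Lambda\tilde\Lambda^*$ with $\tilde\Lambda=P_{\cdot2}P_{22}^{-1/2}$.

The matrix $\Psi$ is $C^1$ in $\omega$ and real at $0$ and $\pi$. Hence $\tilde\Psi=\re\Psi+\ii\im\Psi/\sin\omega$ extends continuously to $[0,\pi]$, together with its derivatives in $(M,E)$. At $(M,E)=(I,0)$ we have $\Psi=0$, and its derivative in $E$ is $E\mapsto-K^*EK$. Writing $e_{jk}=e_je_k\trans$, the partial derivatives of $-\tilde\Psi$ in $E$ are
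\[
e_{jj},\qquad e_{jj}+e_{kk}+e_{jk}+e_{kj},\qquad e_{jj}+\sin^2\omega\,e_{kk}+\ii(e_{jk}-e_{kj}).
\]
They form a basis of the Hermitian $n\times n$ matrices for every $\omega\in[0,\pi]$. This invertibility persists for $(F,\Lambda)$ in a $C^1$ neighborhood.

For each pair in that neighborhood, the implicit function theorem and compactness give a small continuous solution $E(\omega)$ of $\tilde\Psi=0$ for every $M$ near $I$. Take $M=(I-W)(I-W')^{-1}$. The model with $B'(z)=M^{-1}B(z)$, $F'=F+E$ and $\Lambda'=M^{-1}\tilde\Lambda$ has contemporaneous matrix $W'$ and the same spectral density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
The block of \eqref{eq:rep} on an ancestral set has the same form, with $B$, $F_a$ and the rows of $\Lambda_a=\Lambda(\omega_a)$ restricted to that set. Let the set have more than $p-r$ nodes. The Woodbury identity gives
\[
\Omega_a=B\trans F_a^{-1}B-GG^*,\qquad G=B\trans F_a^{-1}\Lambda_a(I+\Lambda_a^*F_a^{-1}\Lambda_a)^{-1/2}.
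\]
Write $G=G_1+\ii G_2$. Then $\im\Omega_a=G_1G_2\trans-G_2G_1\trans$. This has rank $2r$ exactly when $[G_1,G_2]$ does, and in that case the two have the same range. The range of $[G_1,G_2]$ is that of $B\trans F_a^{-1}[\re\Lambda_a,\im\Lambda_a]$, which has dimension $2r$ by (A2). Since $\re(GG^*)=G_1G_1\trans+G_2G_2\trans$, we obtain
\begin{equation}\label{eq:sink}
(\re\Omega_a)e_j-B\trans F_a^{-1}Be_j\in R_a .
\end{equation}
Thus $E_{a,j}$ is the range of $B\trans X_a$. By (A2), $E_{1,j}\cap E_{2,j}=\{0\}$ if $j$ has a child. If $j$ is a sink, the intersection is spanned by $b=B\trans e_j$, and $b\notin R_a$. So the first $r$ executions of Step 2 are correct.

In Step 3, $C_a=A(L_a)_{\cdot U}$ and $B_{U\cdot}C_a=(L_a)_{UU}$, which is nonsingular by (A2). Since $L_a$ has rank $r=|U|$, the subtracted matrix is $AL_aA\trans$. Lemma~\ref{lem:nofactor} then justifies Step 4. There are $p$ rounds, each with $O(p)$ eliminations of cost $O(p^3)$.

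Now take any other representation, and run the algorithm by always removing one of its sinks. During the first $r$ rounds $\im\Omega_a$ has rank $2r$, so \eqref{eq:sink} holds for the competitor too. Its sink therefore passes the test in Step 2 and is a true sink, with the same row and the same entries of $F_a$. After $r$ rounds the two representations have the same $C_a$ and the same nonsingular $(L_a)_{UU}$, and hence the same $AL_aA\trans$. Lemma~\ref{lem:nofactor} shows that they coincide.

For the last assertion, $\Lambda_a$ is $\Lambda_0+e^{-\ii\omega_a}\Lambda_1$ times an invertible $r\times r$ matrix, where $\Lambda_0,\Lambda_1$ now denote the lag coefficients. So the real and imaginary parts of $\Lambda(\omega_a)$ span the range of $[\Lambda_0,\Lambda_1]$. The condition on $r$ rows is clearly generic. Each of the finitely many rank conditions is generic once it holds at one point. As $|\cA|\ge4r+2$, we can choose the $2r$ columns of $[\Lambda_0,\Lambda_1]$ to be indicators of disjoint pairs of nodes in $\cA$, avoiding $j$ and one child of $j$ if it has any. On the rows of these nodes, $[X_1,X_2]$ is block triangular after reordering the columns. Its $2\times2$ diagonal blocks are nonsingular because the ratios are distinct. This gives the required rank.
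\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
As in the proof of Theorem~\ref{thm:main}(iii), for each ordering the differential of $\Phi$ has maximal rank at generic $(F_a,L_a:a\le m)$, whatever $W_0$ is. If it were not injective there, the constant rank theorem would contradict Theorem~\ref{thm:main}(i). This proves the assertion about (A4).

\emph{Stability.} Put $s(u)=\Phi(\theta_0(u))$, which is Lipschitz by (A3). For small $\delta$ there is a constant $C$ such that
\begin{equation}\label{eq:lip}
\|\theta-\theta_0(u)\|\le C\|\Phi(\theta)-s(u)\|,\qquad\theta\in\Theta_{r_0},\quad0\le u\le\delta .
\end{equation}
Otherwise there are $u_i\to0$ and $\theta_i$ violating this with $C=i$. Compactness and uniqueness give $\theta_i\to\theta_0(0)$. Along a subsequence, the weights of $\theta_i$ respect a single ordering, which must be a topological ordering of $G_0$. For that ordering, (A4) makes $\Phi$ bi-Lipschitz near $\theta_0(0)$, a contradiction.

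\emph{The unrestricted posterior.} By (A3), uniformly over Fourier frequencies in the bands,
\begin{equation}\label{eq:dft}
\mathrm E\,\tilde Y(\omega)\tilde Y(\omega')^*=S(\omega)1\{\omega=\omega'\}+O(T^{-1}),\qquad
\mathrm E\,\tilde Y(\omega)\tilde Y(\omega')\trans=O(T^{-1})
\end{equation}
\citep[Theorem 4.3.2]{brillinger}. Let $u_v=2\pi(v-1)N/T$ and $\hat s_v=(\hat S_{a,v}:a\le m)$. The Gaussian fourth-moment formula gives $\mathrm E\|\hat s_v-s(u_v)\|^2=O(N^{-1}+J^{-2})=O(T^{-2/3})$.

A posterior draw can be written as $S_{a,v}=R_{a,v}^{1/2}Q_{a,v}^{-1}R_{a,v}^{1/2}$. Here $R_{a,v}=(I+N\hat S_{a,v})/(N+\nu)$, and $Q_{a,v}$ is the average of $N+\nu$ independent matrices $zz^*$ with $z$ standard complex normal. We have $\mathrm E\|Q_{a,v}-I\|^2=O(N^{-1})$. Since $JT^{-2/3}\to0$, both $\hat s_v-s(u_v)$ and $Q_{a,v}-I$ tend to zero in probability uniformly in $v$. Thus, with probability tending to one,
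\begin{equation}\label{eq:draw}
S_{a,v}-\hat S_{a,v}=-R_{a,v}^{1/2}(Q_{a,v}-I)R_{a,v}^{1/2}+O(N^{-1}+\|Q_{a,v}-I\|^2).
\end{equation}
Under the joint law of the data and the draw, it follows that
\begin{equation}\label{eq:mse}
J^{-1}\sum_v\{\|\hat s_v-s(u_v)\|^2+\|s_v-s(u_v)\|^2\}=O_P(T^{-2/3}).
\end{equation}

\emph{Selection.} By \eqref{eq:mse}, the average distance in Step 2 is $O_P(T^{-1/3})$ for $r=r_0$. For $r<r_0$ it stays away from zero by \eqref{eq:lip}, because $\Theta_r$ is at a positive distance from the curve $\theta_0(u)$. So $r^*=r_0$ with probability tending to one. Each minimizer in Step 3 is then within $2C\|s_v-s(u_v)\|$ of $\theta_0(u_v)$. The averaged weights have error $O_P(T^{-1/3})$, which proves (i). The same argument applies to $\hat W$.

\emph{Normal limits.} Restrict $\Theta_{r_0}$ to weights supported on $G_0$. By (A4), (P1) and \eqref{eq:lip}, its image is an embedded analytic manifold near $s(0)$. The weights of the nearest point on this manifold are therefore an analytic function on a ball around $s(0)$. Take $\delta$ small enough that the curve $s(u)$ lies inside this ball.

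Fix a nonzero linear functional $w$ of the edge weights, and let $\phi$ be its composition with that function. Then $\phi(s(u))=w(W_0)$ for all $u$. With probability tending to one,
\[
w(\hat W)=J^{-1}\sum_v\phi(\hat s_v),\qquad w(W^*)=J^{-1}\sum_v\phi(s_v).
\]
Write the differential of $\phi$ at $s(u)$ as $\phi'_u(\dot s)=\sum_a\tr\{P_a(u)\dot S_a\}$, with $P_a(u)$ Hermitian. It is nonzero, because $\phi\circ\Phi=w$ locally.

Since $\phi$ is constant on the curve, Taylor's formula gives $\phi'_{u_v}(s(u)-s(u_v))=O(|u-u_v|^2)$. By \eqref{eq:dft}, $\mathrm E\hat s_v$ is an average of values $s(u)$ with $|u-u_v|=O(J^{-1})$, up to an error $O(T^{-1})$. So $\phi'_{u_v}(\mathrm E\hat s_v-s(u_v))=O(T^{-2/3})$. Together with \eqref{eq:mse}, this yields
\begin{align*}
\sqrt T\,w(\hat W-W_0)&=\sqrt TJ^{-1}\sum_v\phi'_{u_v}(\hat s_v-\mathrm E\hat s_v)+O_P(T^{-1/6}),\\
\sqrt T\,w(W^*-\hat W)&=\sqrt TJ^{-1}\sum_v\phi'_{u_v}(s_v-\hat s_v)+O_P(T^{-1/6}).
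\end{align*}

The first leading term is a centered quadratic form in the data, with a matrix of operator norm $O(T^{-1/2})$. The covariance matrix of the data has bounded operator norm. The term is thus a sum of independent centered $\chi^2_1$ variables with weights $O(T^{-1/2})$. By \eqref{eq:dft}, periodograms at distinct frequencies have covariances $O(T^{-2})$, so its variance converges to
\[
\sigma^2=\frac{2\pi}{\delta^2}\int_0^\delta\sum_a\tr\big[\{P_a(u)S(\omega_a+u)\}^2\big]\,du>0 .
\]
Lyapunov's theorem gives the limit $\mathrm N(0,\sigma^2)$.

In the second leading term, substitute \eqref{eq:draw}. The remainders contribute $O_P(T^{-1/6})$. Given the data, what is left is a sum of $mJ(N+\nu)$ independent centered quadratic forms in the vectors $z$, with coefficients $O(T^{-1/2})$. Its conditional variance is
\[
\frac{T}{J^2(N+\nu)}\sum_{a,v}\tr\big[\{P_a(u_v)R_{a,v}\}^2\big],
\]
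which converges to $\sigma^2$ in probability. Lyapunov's theorem applies again, conditionally. The Cram\'er--Wold device proves (ii). The coverage statement follows from convergence of the posterior quantiles and symmetry of the normal limit.
\end{proof}

\end{document}
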